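# A Note on a Short Convergence Proof of Linearized ADMM for Reweighted Sparse Hyperspectral Unmixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted sparse unmixing is commonly solved by an ADMM in which a concave penalty is replaced by its tangent. This note gives a short proof of the convergence proposition of Ozawa [1] for this method, including nonseparable penalties and general linear constraints. We follow the original cost instead of the augmented Lagrangian, and two elementary inequalities then show that every limit point is stationary. The proposition as printed also asserts that a limit exists, which is false without further hypotheses. We prove that assertion for analytic costs with bounded sublevel sets, a class containing the usual unmixing problems, and show that neither hypothesis can be deleted.

## 1 Introduction

Sparse hyperspectral unmixing explains each pixel of an image as a nonnegative mixture of a few spectra from a large dictionary. Concave penalties help to select these spectra. Inside the alternating direction method of multipliers (ADMM), such a penalty is usually linearized at the current iterate, which turns the nonsmooth step into a weighted thresholding.

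Ozawa [1], elaborating on [2], analyzed this iteration through five lemmas on the augmented Lagrangian. We replace them by two observations. The thresholding step lowers the original cost, up to an error proportional to the squared constraint residual. The next step shrinks that residual by a fixed factor. The cost plus a multiple of the squared residual therefore decreases.

Sections 4.1–4.3 contain this argument in full and use no outside theorem. They replace the entire proof in [1], whose lemmas yield the stationarity of limit points. The remaining subsections treat the convergence of the whole sequence, which is asserted but not proved in [1], and the scope of the hypotheses.

## 2 Preliminary and related work

Given an image $M$ and a dictionary $S$, the abundance matrix $X$ is estimated from

$$\min_{X\ge 0}\ \frac12\|M-SX\|_F^2+\mu\Psi(X),\qquad \mu>0. \tag{1}$$

Treating a concave penalty $\Psi$ by reweighting was popularized by Candès et al. [3].

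The standard analysis of nonconvex ADMM [4, 5, 6] computes the change of the augmented Lagrangian in each of the three updates. It offsets the ascent in the dual update against the descent in the smooth update, and then bounds the Lagrangian from below. Sun et al. [7] carried this out for a reweighted ADMM with separable penalties, the closest precursor of [1]. The recent analysis of Mei et al. [8] follows the same plan. Themelis and Patrinos [9] streamlined the theory for exact subproblems and obtained tight parameter ranges. They reduce ADMM to Douglas–Rachford splitting and prove descent of an envelope, which is again a value of the augmented Lagrangian.

Our proof needs no descent estimate for the smooth update, no ascent estimate for the dual update, no lower-bound lemma, and no reduction to another algorithm. It also avoids the subdifferential case analysis of [1] and the diagonality condition used there. The price is the constant $2.53$ in place of the optimal $2$ in the condition on the penalty parameter. This still covers the conditions printed in [1], and Remark 1 closes the remaining gap.

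The ingredients have known sources. The multiplier identity (8) and its use with Lipschitz continuity are standard [4, 5, 6]. That the nonsmooth step is a proximal gradient step from the smooth variable was observed in [10] and is central to [9]. Lemma 2 is a coordinatewise, nonconvex variant of the basic proximal gradient inequality [11]. Adding a squared error to the cost is familiar from inertial methods [12]. Our contribution is to close the argument directly with the contraction in Lemma 1.

## 3 Convergence analysis of linearized ADMM through the original cost

### 3.1 Concave penalties and their weights

The penalties in [1] have the form $\varphi(|x_1|,\dots,|x_q|)$. Every subproblem is constrained to $x\ge0$, so the absolute values can be dropped. The weights are then the partial derivatives of $\varphi$ on the orthant $\mathbb R^q_+$.

Three examples from [1], with constants $\varepsilon,\varepsilon',a>0$, are the log-sum, arctangent and collaborative penalties

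$$\sum_{i,j}\log(X_{ij}+\varepsilon),\qquad \sum_{i,j}\frac{\arctan(X_{ij}/\sqrt a)}{\sqrt a},\qquad \sum_{i,j}k\Big(X_{ij}+\varepsilon,\ \sum_{j'}X_{ij'}+\varepsilon'\Big), \tag{2}$$

where

$$k(u,v)=\frac{\log u-\log v}{v-u}=-\int_0^\infty\frac{d\tau}{(u+\tau)(v+\tau)}.$$

All three are concave and nondecreasing on the orthant, and real analytic near it. For the third, this follows from the integral, whose integrand is jointly convex and decreasing in $u,v>0$.

### 3.2 Reweighted ADMM

As in [1], we consider the more general problem

$$\min_{x\ge0,\ y}\ f(y)+\varphi(x)\quad\text{s.t.}\quad Ax+By=0. \tag{3}$$

Problem (1) is the case $A=I$, $B=-I$ with a least-squares $f$. Fix $\rho>0$, start from any $(x^0,y^0,p^0)$ with $x^0\ge0$, and put

$$Q_t(x)=\langle p^t,Ax+By^t\rangle+\frac\rho2\|Ax+By^t\|^2,\qquad w_i^t=\partial_i\varphi(x^{t+1}_{<i},x^t_{\ge i}).$$

The iteration [1, Equations 19–22] reads

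$$x_i^{t+1}=\arg\min_{\xi\ge0}\ w_i^t\,\xi+Q_t(x^{t+1}_{<i},\xi,x^t_{>i}),\qquad i=1,\dots,q, \tag{4}$$

$$y^{t+1}=\arg\min_y\ f(y)+\langle p^t,By\rangle+\frac\rho2\|Ax^{t+1}+By\|^2, \tag{5}$$

$$p^{t+1}=p^t+\rho(Ax^{t+1}+By^{t+1}). \tag{6}$$

For (1) with a separable penalty, the coordinates in (4) decouple and this is Algorithm 1 of [1].

A point $(x,y,p)$ with $x\ge0$ is *stationary* if

$$Ax+By=0,\qquad B^\top p=-\nabla f(y),\qquad u:=\nabla\varphi(x)+A^\top p\ge0,\qquad u_ix_i=0\ \text{ for all } i. \tag{7}$$

These are the KKT conditions of (3). Equivalently, $0$ is a subgradient of the augmented Lagrangian.

### 3.3 Convergence analysis

**Assumption 1.**

1. $\nabla f$ is Lipschitz continuous with constant $L>0$.
2. $\varphi$ is $C^1$ on $\mathbb R^q_+$ and concave in each variable separately.
3. The least eigenvalue $\sigma$ of $B^\top B$ is positive, and $\operatorname{Im}A\subseteq\operatorname{Im}B$.
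4. The minimizer in (4) exists and is unique. This is automatic when the column $a_i$ of $A$ is nonzero.

This is the setting of [1], with "smooth" read as $C^1$. We do not need $A^\top A$ to be diagonal, or any composition rule for proximal maps.

By item 3, $A=-BK$ for a unique matrix $K$, and the constraint says $y=Kx$. Define

$$F(x)=f(Kx)+\varphi(x),\qquad \ell=L/\sigma.$$

Thus $F$ is the original cost. We always take $\rho>\ell$, which makes (5) strongly convex. The residuals before and after the update of $x$ are

$$r_t=\|Ax^t+By^t\|,\qquad d_t=\|Ax^{t+1}+By^t\|.$$

Under Assumption 1, the following two lemmas hold for all $t\ge1$.

**Lemma 1.** The update of $y$ satisfies

$$r_{t+1}\le\frac{\ell}{\rho-\ell}\,d_t.$$

**Lemma 2.** There is a constant $\gamma>0$ such that the update of $x$ satisfies

$$F(x^{t+1})+\frac{\rho-\ell}2\,d_t^2+\gamma\|x^{t+1}-x^t\|^2\le F(x^t)+\frac{\rho+\ell}2\,r_t^2.$$

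For instance, with $\rho=3\ell$ they give $F(x^{t+1})+4\ell r_{t+1}^2\le F(x^t)+2\ell r_t^2$, which telescopes. This leads to the main proposition.

**Proposition 1.** Suppose that Assumption 1 holds and $\rho\ge2.53\,\ell$.

1. Every limit point of $(x^t,y^t,p^t)$ is stationary.
2. If $F$ has bounded sublevel sets in $\mathbb R^q_+$, the sequence is bounded. Hence it has a limit point, and its distance to the set of stationary points tends to zero.
3. If in addition $F$ is real analytic near $\mathbb R^q_+$, the whole sequence converges to a stationary point.

All three parts apply to (1) with any penalty in (2) when $S$ is nonnegative with no zero column, as a dictionary of reflectances is. Indeed, $\Psi(X)\ge\Psi(0)$ and $\|SX\|_F\ge\|S_{:,i}\|X_{ij}$ for $X\ge0$. For the log-sum penalty, which is itself coercive, they apply to every $S$.

**Remark 1 (range of $\rho$).** In our notation, [1] requires $\rho/\ell>1+2/\sqrt\sigma$ in its Lemma 3 and $\rho/\ell>\sigma^2$ in the proof of its Lemma 4. The first bound exceeds $2.56$ when $\sigma\le1.6$, and the second does when $\sigma>1.6$. Proposition 1 therefore covers that whole range, which is $\rho>3L$ for unmixing.

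The second condition may be a misprint for $\rho/\ell>1$. For this reason, Section 4.5 extends Proposition 1 to every $\rho>2\ell$, and to every $\rho>\ell$ when $f$ is convex. For general $f$ it fails at $\rho=2\ell$.

**Remark 2 (the added hypotheses).** Proposition 1 of [1] asserts a limit point and convergence without the hypotheses of parts 2 and 3. Neither hypothesis can be deleted, even for $A=I$, $B=-I$, a least-squares $f$, and arbitrarily large $\rho$. Section 4.6 gives counterexamples.

## 4 Proofs

We use that $\|By\|\ge\sqrt\sigma\|y\|$ for all $y$, and that $\|B^\top v\|\ge\sqrt\sigma\|v\|$ for $v\in\operatorname{Im}B$. The optimality condition of (5), combined with (6), is

$$B^\top p^t=-\nabla f(y^t)\qquad(t\ge1). \tag{8}$$

### 4.1 Proof of Lemma 1

*Proof.* By (6), the vector $p^{t+1}-p^t$ lies in $\operatorname{Im}B$ and has norm $\rho r_{t+1}$. From (8) and the triangle inequality,

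$$\rho r_{t+1}\le\frac{\|\nabla f(y^{t+1})-\nabla f(y^t)\|}{\sqrt\sigma}\le\ell\|B(y^{t+1}-y^t)\|\le\ell(r_{t+1}+d_t). \tag{9}$$

Rearranging gives the claim. □

### 4.2 Proof of Lemma 2

*Proof.* The cost in (4) is a quadratic in $\xi$ with leading coefficient $\frac\rho2\|a_i\|^2$. Moving from $x_i^t$ to its minimizer on $[0,\infty)$ lowers it by at least $\frac\rho2\|a_i\|^2(x_i^{t+1}-x_i^t)^2$. Since $\varphi$ lies below its tangent in the $i$-th variable, $\varphi+Q_t$ falls by at least as much. Summing over $i$ gives

$$(\varphi+Q_t)(x^{t+1})+\gamma\|x^{t+1}-x^t\|^2\le(\varphi+Q_t)(x^t), \tag{10}$$

where $0<\gamma\le\frac\rho2\|a_i\|^2$ for all nonzero columns $a_i$. (If $a_i=0$, the cost is affine and its unique minimizer is $0$, so $x_i^{t+1}=x_i^t=0$.)

Next, $Ax+By^t=B(y^t-Kx)$, so (8) gives $\langle p^t,Ax+By^t\rangle=\langle\nabla f(y^t),Kx-y^t\rangle$. This differs from $f(Kx)-f(y^t)$ by at most $\frac L2\|Kx-y^t\|^2\le\frac\ell2\|Ax+By^t\|^2$. Hence, for all $x\ge0$,

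$$F(x)+\frac{\rho-\ell}2\|Ax+By^t\|^2\ \le\ f(y^t)+(\varphi+Q_t)(x)\ \le\ F(x)+\frac{\rho+\ell}2\|Ax+By^t\|^2. \tag{11}$$

Add $f(y^t)$ to both sides of (10), and use the lower bound at $x^{t+1}$ and the upper bound at $x^t$. □

### 4.3 Proof of Proposition 1, parts 1 and 2

*Proof.* Put

$$\beta=\frac{(\rho-\ell)^3}{2\ell^2},\qquad E_t=F(x^t)+\beta r_t^2,\qquad \delta_t=\big(\|x^{t+1}-x^t\|^2+r_t^2\big)^{1/2}.$$

Lemma 1 says that $\frac{\rho-\ell}2d_t^2\ge\beta r_{t+1}^2$. Also $\beta>\frac{\rho+\ell}2$, because $(\lambda-1)^3>\lambda+1$ for $\lambda=\rho/\ell\ge2.53$. Lemma 2 thus yields a constant $c>0$ with

$$E_{t+1}+c\,\delta_t^2\le E_t. \tag{12}$$

*Part 1.* Let a subsequence converge to $(x,y,p)$. The nonincreasing sequence $E_t$ has a finite limit along this subsequence. So it converges, and $\delta_t\to0$ by (12).

The derivative of the cost in (4) at its minimizer is

$$u_i^t=w_i^t+\langle a_i,p^t\rangle+\rho\big\langle a_i,\ A(x^{t+1}_{\le i},x^t_{>i})+By^t\big\rangle, \tag{13}$$

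and it satisfies $u_i^t\ge0$ and $u_i^tx_i^{t+1}=0$. Since $\delta_t\to0$, along the subsequence we have $x^{t+1}\to x$ and $u^t\to\nabla\varphi(x)+A^\top p$. Together with $r_t\to0$ and (8), this gives (7).

*Part 2.* By (12), $F(x^t)+\beta r_t^2\le E_1$. Hence $x^t$ is bounded, and then so are $r_t$ and $y^t$. Since $p^t-p^1\in\operatorname{Im}B$, (8) gives

$$p^t=p^1-B(B^\top B)^{-1}\big(\nabla f(y^t)-\nabla f(y^1)\big), \tag{14}$$

so $p^t$ is bounded too. The remaining claims follow from compactness and part 1. □

### 4.4 Proof of Proposition 1, part 3

This part has no counterpart in the proofs of [1]. It uses the classical gradient inequality of Łojasiewicz [13] (see also [14]):

> If $H$ is real analytic near $\bar z$, there are $\theta\in[\frac12,1)$ and $C>0$ such that $|H(z)-H(\bar z)|^\theta\le C\|\nabla H(z)\|$ for all $z$ near $\bar z$.

The substitution $x_i=z_i^2$ [15] and the final summation [14, 16] are standard devices.

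*Proof.* We know that the sequence is bounded, that $\delta_t\to0$, and that $E_t$ and $F(x^t)$ have a common limit $E_\infty$. Let $H(z)=F(z_1^2,\dots,z_q^2)$ and $z_i^t=\sqrt{x_i^t}$. The limit points of $z^t$ form a compact set on which $H=E_\infty$. Cover this set by finitely many Łojasiewicz neighborhoods and take the largest $\theta$ and $C$. Then

$$|F(x^t)-E_\infty|^\theta\le C\|\nabla H(z^t)\|\qquad\text{for large }t.$$

We have $A^\top p^t=K^\top\nabla f(y^t)$ and $\|y^t-Kx^t\|\le r_t/\sqrt\sigma$. Moreover, $\varphi=F-f\circ K$ has a Lipschitz gradient on bounded subsets of the orthant. So (13) gives $\nabla F(x^{t+1})-u^t=O(\delta_t)$. Since $z_i^{t+1}u_i^t=0$,

$$\partial_iH(z^{t+1})=2z_i^{t+1}\big(\partial_iF(x^{t+1})-u_i^t\big)=O(\delta_t).$$

Lemma 1 gives $r_{t+1}=O(\delta_t)$ as well. As $2\theta\ge1$, the gap $G_t=E_t-E_\infty\ge0$ therefore satisfies $G_{t+1}^\theta\le C'\delta_t$ for large $t$.

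If some $G_t$ vanishes, then $\delta_t$ vanishes from that index on, by (12). Otherwise $\delta_{t-1}>0$ for large $t$. The concavity of $G\mapsto G^{1-\theta}$ and (12) then give a constant $c'>0$ with

$$G_t^{1-\theta}-G_{t+1}^{1-\theta}\ge(1-\theta)\frac{G_t-G_{t+1}}{G_t^\theta}\ge c'\frac{\delta_t^2}{\delta_{t-1}}\ge c'(2\delta_t-\delta_{t-1}).$$

Summing shows that $\sum_t\delta_t<\infty$. Hence $x^t$ converges. So does $y^t$, because $y^t-Kx^t\to0$, and so does $p^t$, by (14). The limit is stationary by part 1. □

### 4.5 Proof of Remark 1

Only this extension uses the usual Lagrangian computation. The thresholds agree with those found in [9] for exact subproblems.

*Proof.* Sections 4.3 and 4.4 need only two properties of $E_t$, namely (12) and $0\le E_t-F(x^t)\le\text{const}\cdot r_t^2$. Redefine $E_t=f(y^t)+(\varphi+Q_t)(x^t)$. The second property then follows from (11). For the first, put

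$$b_t=\|B(y^{t+1}-y^t)\|,\qquad D_t=f(y^t)-f(y^{t+1})-\langle\nabla f(y^{t+1}),y^t-y^{t+1}\rangle.$$

Expanding $Q_t(x^{t+1})-Q_{t+1}(x^{t+1})$ with (6) and (8), and using (10), we get

$$E_t-E_{t+1}\ge\gamma\|x^{t+1}-x^t\|^2+\Big[D_t+\frac\rho2b_t^2-\rho r_{t+1}^2\Big].$$

By (9), $r_{t+1}\le\ell b_t/\rho$. Since $D_t\ge-\frac\ell2b_t^2$, the bracket is at least $\frac{(\rho-2\ell)(\rho+\ell)}{2\rho}b_t^2$.

If $f$ is convex, then $D_t\ge\|\nabla f(y^{t+1})-\nabla f(y^t)\|^2/(2L)$ [17, Theorem 2.1.5]. By (9) and $\rho>\ell$, this is at least $\frac\rho2r_{t+1}^2$. The bracket is then at least $\frac{\rho^2-\ell^2}{2\rho}b_t^2$.

In both cases (12) follows, because $r_t\le\|A\|\|x^{t+1}-x^t\|+2b_t$.

For the failure at $\rho=2\ell$, take $A=1$, $B=-1$, $\rho=2$ and $\varphi(x)=4x$. Let $f(y)=-y^2/2$ for $|y|\le1$ and $f(y)=\frac12-|y|$ otherwise, so that $\ell=1$. The iteration alternates between the nonstationary points $(0,1,-1)$ and $(0,-1,1)$. □

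### 4.6 Proof of Remark 2

*Proof.* Let $A=I$, $B=-I$ and $\rho\ge3L$.

*No limit point.* Take $f(y)=y^2/2$ and $\varphi(x)=-x^2-x$. Then $F'<0$ on $[0,\infty)$, so there is no stationary point. By part 1 there is no limit point.

*Bounded sublevel sets without convergence.* We adapt the "Mexican hat" construction of [14]. In the plane, use polar coordinates about $m=(3,3)$, with radius $1+s$ and angle $\omega$. Let $\psi=0$ for $s\le0$, and

$$\psi=\eta(s)\big(2+\sin(\omega-1/s)\big),\qquad \eta(s)=\frac{s^5}{(1+s)^4},\qquad\text{for } s>0.$$

This function is coercive and $C^2$ with bounded Hessian, and $\|\nabla\psi\|\le C_0s^3$ for $s>0$. It has no critical point with $s>0$, because $\partial_\omega\psi=0$ forces $\partial_s\psi\ge\eta'(s)>0$. Let $L$ bound the norm of the Hessian, and set $f(y)=\frac L2\|y-m\|^2$ and $\varphi=\psi-f$. Then $\varphi$ is concave and $F=\psi$.

Write $(s_t,\omega_t)$ for the coordinates of $x^t$. Start from $x^0=y^0$ and $p^0=\nabla f(y^0)$, with $s_0>0$ small. Then (8) and (12) hold from $t=0$, with $E_t$ as in Section 4.3. Consequently $\eta(s_t)\le E_0\le3\eta(s_0)$ whenever $s_t>0$. So $\sup_ts_t$ is as small as we wish, and the constraint $x\ge0$ is never active.

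Put $\kappa=L/\rho$, $e^t=x^t-y^t$ and $g_i^t=\partial_i\psi(x^{t+1}_{<i},x^t_{\ge i})$. The iteration becomes

$$x^{t+1}-x^t=-(1-\kappa)e^t-g^t/\rho,\qquad e^{t+1}=\frac\kappa{1+\kappa}\big(\kappa e^t-g^t/\rho\big).$$

With $C=9C_0/\rho$, we show by induction that $s_t>0$ and $\|e^t\|\le Cs_t^3$. If this holds at $t$, the first coordinate moves by at most $2Cs_t^3\le s_t$. Therefore $\|g^t\|\le C_0s_t^3+C_0(2s_t)^3=\rho Cs_t^3$. It follows that

$$\|x^{t+1}-x^t\|\le2Cs_t^3\le s_t/5,\qquad \|e^{t+1}\|\le\kappa Cs_t^3\le C(4s_t/5)^3\le Cs_{t+1}^3,$$

which completes the induction.

Suppose that $x^t$ converges. By parts 1 and 2, its limit is a critical point of $\psi$. Thus $s_t\to0$, and $\omega_t$ tends to some $\omega_*$ modulo $2\pi$. The bounds above show that $1/s_t\to\infty$ with increments tending to zero, and that

$$E_t=\psi(x^t)+\beta\|e^t\|^2=s_t^5\big(2+\sin(\omega_*-1/s_t)+o(1)\big).$$

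Let $t_n\le t_n'$ be the first times at which $1/s_t$ exceeds $\omega_*+2\pi n+\pi/2$ and $\omega_*+2\pi n+3\pi/2$, respectively. Then $E_{t_n'}/E_{t_n}\to3$. This is impossible, since $E_t$ is positive and nonincreasing. □
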